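\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MinPts}{\mathrm{MinPts}}

\title{Cluster recovery for subsampled DBSCAN, one query at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
SNG-DBSCAN is a variant of DBSCAN in which each of $n$ points is compared with only $\lceil sn\rceil$ random points. The main theorem of Jiang, Jang and Łącki states that it recovers well-separated clusters exactly when $s$ is of order $\log n/n$. Their proof rests on uniform convergence over all Euclidean balls and on Karger's cut-sampling theorem. We give a proof of about one page whose only external tool is the Chernoff bound. However a cluster is split, some single point has many neighbors on the other side. Hence one more query per point shrinks the expected number of pieces by a fixed factor. The argument applies directly to the algorithm's queries and gives explicit constants, and those in the sampling rate do not depend on the dimension. We also show that the theorem as printed is false in two boundary regimes. We prove it with the two corresponding corrections, both of which the original argument needs as well.
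\end{abstract}

\section{Introduction}

DBSCAN \cite{ester} joins data points that are within distance $\epsilon$, keeps the points of high degree, and builds clusters from the connected components that remain. Finding all the edges can take quadratic time. Jiang, Jang and Łącki \cite{jjl} proposed SNG-DBSCAN, which tests only a fraction $s$ of the pairs. Their main result \cite[Theorem~1]{jjl} is that well-separated clusters are still recovered exactly. If every $\epsilon$-ball centered in a cluster has probability at least $a$, then the number of queries per point that keeps the clusters connected is a universal constant times $a^{-1}\log n$.

Connectivity is the difficult part of this result, because a cluster can be cut in exponentially many ways. The proof in \cite{jjl} first bounds the minimum cut of the full neighborhood graph, using a Vapnik--Chervonenkis inequality for balls \cite{cd}. It then invokes Karger's sampling theorem \cite{karger}, which in turn depends on counting near-minimum cuts. That theorem concerns independently sampled edges, so a further comparison is needed to reach an algorithm that makes a fixed number of queries per point.

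Our proof uses none of these tools. For every split of a cluster we find \emph{one} point with $an/8$ neighbors on the other side. The very next query of this point crosses the split with probability at least $a/8$. Now let all the points make their queries in lockstep. In each round, every piece of a cluster merges with another piece with probability at least $a/8$. After $m$ rounds the expected number of pieces is therefore at most $n(1-a/16)^m$, and this is the whole connectivity argument.

We do not prove the printed statement verbatim, because it is false. Its condition on the degree threshold omits a factor $\log n$ that appears in its proof, which matters when the threshold has little slack. Its condition on the sample size is vacuous at $\epsilon=1$. Section~\ref{sec:compare} gives a counterexample for each point and verifies that nothing else is lost. The assumption on the density, the exact conclusion, the confidence $1-3\delta$ and the $O(\epsilon^{-D}n\log n)$ running time are those of \cite{jjl}.

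\section{Related Work}

The closest work is \cite{jjl}, and we take two ideas from it. One is that the two sides of a split of a connected cluster contain a close pair of points, which then have many common neighbors. The other is to identify the core points by concentration of their degrees. Xu and Pham \cite{xp} later analyzed another variant of DBSCAN by the same combination of minimum cuts and edge sampling. We know of no other proof of the recovery theorem.

A second line of work is network reliability. That a well-connected graph stays connected under independent edge sampling was shown by Lomonosov and Polesskii \cite{lp}, by Karger \cite{karger} and by Alon \cite{alon}. The idea of revealing edges in batches and counting components, in the manner of Bor\r{u}vka's algorithm, comes from this literature; see \cite{alon} and especially the random layering of Ghaffari and Kuhn \cite[Theorem~3.1]{gk}. Lemma~\ref{lem:merge} is a version of that idea.

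One could shorten the original proof by substituting \cite{gk} for Karger's theorem. The result would still need uniform convergence and the passage to independent edges, followed by auxiliary layers, a Markov bound in each layer and a Chernoff bound across layers. Certifying each split at a single vertex lets us use the algorithm's own queries as the rounds, and one linear recursion for an expectation finishes the argument.

Finally, Holm, King, Thorup, Zamir and Zwick \cite{hktzz} study arbitrary graphs in which each vertex samples $k$ incident edges, also by gradual exposure. Their more intricate analysis bounds the number of edges left between components, which is not needed here.

\section{Algorithm}

\begin{algorithm}[H]
\caption{SNG-DBSCAN \cite{jjl}, with the queries arranged in rounds}\label{alg}
\begin{algorithmic}
\State \textbf{Inputs:} samples $X=\{x_1,\dots,x_n\}$, rate $s\in(0,1]$, radius $\epsilon$, threshold $\MinPts$.
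\State Let $m=\lceil sn\rceil$, and let $G$ be the graph on $X$ with no edges.
\For{$t=1,\dots,m$}
\State Each $x\in X$ independently queries a uniformly random $y\in X$.
\State If $|x-y|\le\epsilon$, the query is a \emph{hit} and the edge $\{x,y\}$ is added to $G$.
\EndFor
\State Call $x$ a \emph{core point} if its number of hits, $\deg(x)$, is at least $\MinPts$.
\State Form the components of the subgraph induced by the core points.
\State Attach every other point to a component adjacent to it, if there is one.
\State \textbf{return} the resulting sets.
\end{algorithmic}
\end{algorithm}

Arranging the queries in rounds does not change the output. A point may draw its queries with or without replacement, and our proof covers both cases.

The degree of a point counts the hits among its own queries. This is the normalization in the analysis of \cite{jjl}, where the degree divided by $sn$ estimates the probability of the $\epsilon$-ball. Counting incoming queries too would roughly double the degrees for small $s$ and would call for a different range of $\MinPts$. Lemmas~\ref{lem:split} and~\ref{lem:merge} do not depend on this convention.

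\section{Theoretical Analysis}

The samples are i.i.d.\ from a distribution $\cP$ on $\mathbb{R}^D$ with density $p$. We write $B(x,r)$ for the closed ball and $v_D$ for the volume of the unit ball. Two samples are \emph{neighbors} if they are within distance $\epsilon$, whether or not they are joined in $G$. Throughout, $0<\delta<1/3$, since the theorem says nothing otherwise.

We first state the recovery theorem and then compare its hypotheses with the printed ones. The complete proof of the theorem is in Appendix~\ref{app:proofs}.

\subsection{Recovering Well-Separated Clusters}

The following is Assumption~1 of \cite{jjl}. It asks that the clusters be dense, separated and thick.

\begin{assumption}\label{ass}
There are compact connected sets $C_1,\dots,C_\ell\subset\mathbb{R}^D$, a noise region $N\subset\mathbb{R}^D$, and positive numbers $R_s,R_0,\rho,\lambda_C,\lambda_N$ with $\rho\lambda_C>\lambda_N$, such that:
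\begin{itemize}
\item $p\ge\lambda_C$ on each $C_i$, $p\le\lambda_N$ on $N$, and $p$ vanishes off these sets;
\item any two of the sets $C_1,\dots,C_\ell,N$ are at distance at least $R_s$;
\item $\mathrm{Volume}(B(x,r)\cap C_i)\ge\rho v_Dr^D$ whenever $x\in C_i$ and $0<r<R_0$.
\end{itemize}
\end{assumption}

From now on Assumption~\ref{ass} holds and $0<\epsilon<\min\{R_0,R_s\}$. Put $V_i=X\cap C_i$ and
\[
a=\rho\lambda_Cv_D\epsilon^D,\quad b=\lambda_Nv_D\epsilon^D,\quad
\tau=\frac{\MinPts}{sn},\quad \Delta=\min\{\tau-b,\ a-\tau\},\quad \eta=\frac{a}{(16D)^D}.
\]
The assumption gives
\begin{equation}\label{eq:mass}
\cP(B(x,r))\ge a(r/\epsilon)^D\quad(x\in C_i,\ 0<r\le\epsilon),\qquad
\cP(B(x,\epsilon))\le b\quad(x\in N).
\end{equation}
Almost surely the samples are distinct and lie in $C_1\cup\dots\cup C_\ell\cup N$, and we assume this. Then any sample within $\epsilon$ of $C_i$ belongs to $V_i$. In particular, no edge of $G$ leaves $V_i$.

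The proof has three parts, each with failure probability at most $\delta$:
\begin{enumerate}
\item Every split of a cluster has a point with many neighbors across it (Lemma~\ref{lem:split}).
\item The queries of these points merge each cluster into one component (Lemma~\ref{lem:merge}).
\item The degree threshold separates the clusters from the noise (Lemma~\ref{lem:core}).
\end{enumerate}

The first part concerns only the data. It inspects two balls around each point of a fixed finite net.

\begin{lemma}[One point certifies each split]\label{lem:split}
Suppose that
\begin{equation}\tag{H1}\label{H1}
n\ge\frac1\eta\log\frac{2}{\eta\delta}.
\end{equation}
Then with probability at least $1-\delta$ the following holds for every $i$. The set $V_i$ is nonempty, and whenever it is partitioned into two nonempty parts, some point has at least $an/8$ neighbors in the part that does not contain it.
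\end{lemma}

The second part concerns only the queries.

\begin{lemma}[Merging]\label{lem:merge}
Fix samples that satisfy the conclusion of Lemma~\ref{lem:split}, and suppose that
\begin{equation}\tag{H2}\label{H2}
sn\ge\frac{16}{a}\log\frac n\delta.
\end{equation}
Then with probability at least $1-\delta$, every $V_i$ is a connected component of $G$.
\end{lemma}

The third part is a Chernoff bound on the degrees.

\begin{lemma}[Core points]\label{lem:core}
Suppose that $b<\tau<a$ and
\begin{equation}\tag{H3}\label{H3}
sn\ge\frac{32a}{\Delta^2}\log\frac{2n}\delta.
\end{equation}
Then with probability at least $1-\delta$, the set of core points is $V_1\cup\dots\cup V_\ell$.
\end{lemma}

Together they give the recovery theorem.

\begin{theorem}\label{thm}
Let Assumption~\ref{ass} hold, let $\epsilon<\min\{R_0,R_s\}$, and let $b<\MinPts/(sn)<a$. Under \eqref{H1}, \eqref{H2} and \eqref{H3}, the output of Algorithm~\ref{alg} is exactly $\{C_1\cap X,\dots,C_\ell\cap X\}$ with probability at least $1-3\delta$.
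\end{theorem}

\begin{remark}
Since $\Delta\le a/2$, condition \eqref{H3} implies \eqref{H2}; we list both to ease the comparison with \cite{jjl}. If $\tau$ lies in the middle half of $(b,a)$, then $\Delta/a\ge\frac14(1-\lambda_N/(\rho\lambda_C))$, which does not depend on $\epsilon$ or $n$. Then $O(\epsilon^{-D}\log(n/\delta))$ queries per point suffice. This gives the running time $O(\epsilon^{-D}n\log n)$ of \cite[Remark~1]{jjl}.
\end{remark}

\subsection{Comparing with the Printed Hypotheses}\label{sec:compare}

Nothing in this subsection is used to prove Theorem~\ref{thm}. For a given $\gamma>0$, Theorem~1 of \cite{jjl} asserts the same conclusion with \eqref{H1}--\eqref{H3} replaced by
\begin{align}
n&\ge c_{D,p}\,\log(2/\delta)\,\epsilon^{-D}\log^{1+\gamma}(1/\epsilon),\tag{P1}\label{P1}\\
sn&\ge c_1\,a^{-1}\log(n/\delta),\tag{P2}\label{P2}\\
sn&\ge c_2\,\Delta^{-2}\log^{1+\gamma}(1/\Delta)\,\log(1/\delta).\tag{P3}\label{P3}
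\end{align}
Here $c_1$ and $c_2$ are universal, and $c_{D,p}$ depends only on $D$ and $p$.

Two corrections are needed. First, $\log(1/\epsilon)$ in \eqref{P1} must be read as $\max\{1,\log(1/\epsilon)\}$, which changes nothing for $\epsilon\le1/e$. Second, the proof of \cite[Lemma~2]{jjl} controls the normalized degrees up to an error $\sqrt{\log(n/\delta)/(2sn)}$, and it needs this error to be below $\Delta$. The condition it actually uses is therefore
\begin{equation}\tag{P3$'$}\label{P3p}
sn\ge c_2\,\Delta^{-2}\log(n/\delta),
\end{equation}
which does not follow from \eqref{P1}--\eqref{P3}.

Theorem~\ref{thm} contains the statement so corrected. It also shows that the second correction can be dropped unless the margin $\Delta/a$ is small and $sn$ is subpolynomial in $n$.

\begin{proposition}\label{prop:implies}
Let $b<\tau<a$ and $0<\theta<1$.
\begin{enumerate}
\item[(i)] For a suitable $c_{D,p}$, the corrected \eqref{P1} implies \eqref{H1}. With $c_1=16$, \eqref{P2} is \eqref{H2}. With $c_2=64$, \eqref{P3p} implies \eqref{H3}.
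\item[(ii)] If $\Delta\ge\theta a$, then \eqref{P2} with $c_1=64/\theta^2$ implies \eqref{H3}.
\item[(iii)] If $sn\ge n^\theta$, then \eqref{P3} implies \eqref{H3} for some $c_2$ depending only on $\theta$ and $\gamma$.
\end{enumerate}
\end{proposition}

Neither correction can be avoided in general.

\begin{proposition}\label{prop:counter}
\leavevmode
\begin{enumerate}
\item[(i)] Fix rationals $0<a\le1/8$ and $a/2\le b<a$, and put $\tau=(a+b)/2$. There is an instance with $D=1$, $\epsilon\le1/4$ and these parameters in which, for $sn=\lfloor a\log n/(12\Delta^2)\rfloor$, the output contains a sample from $N$ with probability tending to $1$ as $n\to\infty$.
\item[(ii)] Fix a positive multiple $n$ of $16$. In each dimension $D$ there is an instance with $\epsilon=s=1$, $a=1/4$, $b=1/8$ and $\tau=3/16$, such that the probability of exact recovery is at most $2^{1-n}+o(1)$ as $D\to\infty$.
\end{enumerate}
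\end{proposition}

Given any constants $c_1,c_2,c_{D,p}$, choose $b$ in part (i) so close to $a$ that $a^2/(12\Delta^2)>c_1$. Then \eqref{P1}--\eqref{P3} hold for all large $n$, and yet recovery fails. The same example shows that the order $a\Delta^{-2}\log n$ in \eqref{H3} cannot be improved. In part (ii), the literal \eqref{P1} reads $n\ge0$, and \eqref{P2}, \eqref{P3} and \eqref{P3p} all hold for a large $n$ that does not depend on $D$.

\section{Conclusion}

Exact recovery for SNG-DBSCAN follows from a finite net, the intermediate value theorem, the Chernoff bound and a one-line recursion. No union bound over cuts is required, because the only splits that matter are those the algorithm meets, and a single query has a good chance of crossing each of them. The proof also identifies the correct dependence of the sampling rate on the margin of the degree threshold. We have not addressed the separate level-set estimate in \cite[Theorem~2]{jjl}.

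\appendix
\section{Proofs}\label{app:proofs}

We use the Chernoff bound \cite[Theorems 2.1, 2.8 and 2.10]{jlr}. If $Y$ is hypergeometric or a sum of independent indicators, with mean $\mu$, then $\Pr(Y\le\mu-t)\le e^{-t^2/(2\mu)}$ and $\Pr(Y\ge\mu+t)\le e^{-t^2/(2(\mu+t/3))}$ for $t>0$. Consequently, for $0\le u<v$,
\begin{equation}\label{eq:chernoff}
\mu\ge v\ \Rightarrow\ \Pr(Y\le u)\le e^{-(v-u)^2/(2v)},\qquad
\mu\le u\ \Rightarrow\ \Pr(Y\ge v)\le e^{-(v-u)^2/(2v)}.
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Let $r=\epsilon/(8D)$, and let $Z$ be a maximal subset of $\bigcup_iC_i$ with pairwise distances greater than $r$. The balls $B(z,r/2)$, $z\in Z$, are disjoint and have probability at least $\eta$ by \eqref{eq:mass}, so $|Z|\le1/\eta$. Also by \eqref{eq:mass}, $\cP(B(z,\epsilon-3r))\ge a(1-\frac3{8D})^D\ge a/2$. Hence, for each $z\in Z$, the statement
\begin{equation}\label{eq:good}
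B(z,r)\text{ contains a sample, and }B(z,\epsilon-3r)\text{ contains at least }an/4\text{ samples}
\end{equation}
fails with probability at most $(1-\eta)^n+e^{-an/16}\le2e^{-\eta n}$, using \eqref{eq:chernoff}. By \eqref{H1}, with probability at least $1-\delta$ it holds for all $z\in Z$. Assume that it does. Every point of $C_i$ is within $r$ of $Z$, and so within $2r$ of $V_i$. In particular $V_i\neq\emptyset$.

Let $S,T$ partition $V_i$ into nonempty parts. The continuous function $d(\cdot,S)-d(\cdot,T)$ is negative on $S$ and positive on $T$, so it vanishes at some point $w$ of the connected set $C_i$. There $d(w,S)=d(w,T)=d(w,V_i)\le2r$. Take $z\in Z$ within $r$ of $w$. Then $B(z,3r)$ contains some $x\in S$ and some $y\in T$. The samples in $B(z,\epsilon-3r)$ lie in $V_i$ and are neighbors of both $x$ and $y$. By \eqref{eq:good}, either at least $an/8$ of them lie in $T$, and $x$ is the required point, or at least $an/8$ lie in $S$, and $y$ is.
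\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
Call a component of the current graph a \emph{piece} if it is a proper subset of some $V_i$. Let $F_t$ be the number of pieces after $t$ rounds, so $F_0\le n$. Since no edge leaves any $V_i$, it suffices to bound $\Pr(F_m\ge1)$.

Condition on the first $t<m$ rounds and consider a piece $S\subsetneq V_i$. Some point has at least $an/8$ neighbors on the other side of the split $(S,V_i\setminus S)$. It has queried none of them so far, because $S$ is a component. With or without replacement, its next query is thus one of them with probability at least $a/8$, and in that case $S$ is joined to another piece.

If $J$ pieces are joined to other pieces in this round, they form at most $J/2$ components, so $F_{t+1}\le F_t-J/2$. By linearity, the conditional mean of $J$ is at least $aF_t/8$. Therefore $\E F_{t+1}\le(1-a/16)\,\E F_t$, and \eqref{H2} gives
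\[
\Pr(F_m\ge1)\le\E F_m\le n(1-a/16)^m\le ne^{-asn/16}\le\delta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:core}]
Let $h=\Delta/4$, so that $nh\ge snh\ge1$ by \eqref{H3}. Fix $j$ and condition on $x_j$. The number $W$ of samples in $B(x_j,\epsilon)$ is a sum of independent indicators with mean $1+(n-1)\cP(B(x_j,\epsilon))$. Given all the samples, $\deg(x_j)$ is binomial or hypergeometric with mean $mW/n\in[sW,sW+1]$. We use \eqref{eq:mass}, and apply \eqref{eq:chernoff} first to $W$ and then to $\deg(x_j)$.
\begin{itemize}
\item If $x_j$ is in a cluster, then $\E W\ge n(\tau+2h)$, and we get $W>n(\tau+h)$. The degree then has mean at least $sn(\tau+h)$, and we get $\deg(x_j)>sn\tau=\MinPts$.
\item If $x_j\in N$, then $\E W\le n(\tau-3h)$, and we get $W<n(\tau-2h)$. The degree then has mean at most $sn(\tau-h)$, and we get $\deg(x_j)<sn\tau=\MinPts$.
\end{itemize}
In each application $v-u=kh$ and $v\le ka$, where $k$ is $n$ or $sn$. Each therefore fails with probability at most $e^{-snh^2/(2a)}\le\delta/(2n)$, by \eqref{H3}. There are two applications for each of the $n$ samples.
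\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
With probability at least $1-3\delta$ the conclusions of all three lemmas hold. The core points then form the set $\bigcup_iV_i$, and each $V_i$ is a connected component of $G$. So the components of the core points are $V_1,\dots,V_\ell$, and no other sample is adjacent to any of them.
\end{proof}

\section{Additional Proofs for Section~\ref{sec:compare}}

\begin{proof}[Proof of Proposition~\ref{prop:implies}]
Note that $a\le1$ by \eqref{eq:mass}, that $\Delta\le1/2$, and that $\log(2n/\delta)\le2\log(n/\delta)$. This gives (ii) and the last claim of (i). The second claim of (i) is immediate.

For the first claim, write $\eta=\kappa\epsilon^D$ with $\kappa=\rho\lambda_Cv_D(16D)^{-D}$, and let $L=\max\{1,\log(1/\epsilon)\}$. Since $\log(2/\delta)\ge1$,
\[
\log\frac2{\eta\delta}\le\log\frac2\delta+|\log\kappa|+DL\le(1+|\log\kappa|+D)\,L^{1+\gamma}\log\frac2\delta .
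\]
So $c_{D,p}=(1+|\log\kappa|+D)/\kappa$ suffices.

For (iii), let $K=64/(\theta\Delta^2)$. Then $\theta\log n\le\log(sn)\le sn/K+\log K$, and so
\[
\frac{32a}{\Delta^2}\log\frac{2n}\delta\le\frac{sn}2+\frac{32}{\Delta^2}\Bigl(\frac{\log K}\theta+\log\frac2\delta\Bigr).
\]
As $\Delta\le1/2$ and $\delta<1/3$, the last term is at most $c\,\Delta^{-2}\log^{1+\gamma}(1/\Delta)\log(1/\delta)$ for some $c=c(\theta,\gamma)$. Take $c_2=2c$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
(i) Take the single cluster $[0,1]$ with density $\lambda_C=1/2$, and the noise region $N=[2,2+2a/b]$ with density $\lambda_N=b/(4a)$. Assumption~\ref{ass} holds with $\rho=1/2$ and $R_0=R_s=1$, and $\epsilon=2a$ gives the prescribed $a$ and $b$. The set $N'=\{x:B(x,\epsilon)\subset N\}$ has probability at least $1/4$, and $\cP(B(x,\epsilon))=b$ for $x\in N'$.

Here $m=sn\to\infty$. (To make $\MinPts=\tau m$ an integer, pass to a subsequence of $n$.) Stirling's formula gives $\Pr(\mathrm{Bin}(m,b)\ge\tau m)\ge e^{-(I+o(1))m}$, where
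\[
I=\tau\log\frac\tau b+(1-\tau)\log\frac{1-\tau}{1-b}\le\frac{\Delta^2}{b(1-b)}<\frac{3\Delta^2}a
\]
by $\log y\le y-1$. So this binomial tail is at least $n^{-1/4}$ for large $n$.

Let $k=\lfloor n^{1/3}\rfloor$. With probability $1-O(k^2m^2/n)=1-o(1)$, the indices $1,\dots,k$ and the $km$ indices they query are all distinct. Condition on such a choice of indices, which is independent of the data. The $k$ events ``$x_j\in N'$ and $\deg(x_j)\ge\tau m$'', for $j\le k$, involve disjoint sets of samples and so are independent. Each has probability at least $n^{-1/4}/4$. Since $kn^{-1/4}\to\infty$, one of them occurs with probability tending to $1$. The corresponding noise sample is a core point, so it appears in the output.

(ii) Let $p$ be uniform on a single cluster, the union of the two touching balls $B(\pm e_1/2,1/2)$, and let $N=\emptyset$. Take
\[
\lambda_C=2^{D-1}/v_D,\quad \rho=2^{-D-1},\quad \lambda_N=\rho\lambda_C/2,\quad R_0=2^{1/D},\quad R_s=2.
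\]
For $x$ in one of the balls and $r\le1$, shrinking that ball about $x$ by the factor $r$ gives a subset of the cluster that lies in $B(x,r)$ and has volume $2\rho v_Dr^D$. For $1<r<R_0$, the whole ball lies in $B(x,r)$ and has volume $2\rho v_D\ge\rho v_Dr^D$. Thus Assumption~\ref{ass} holds, and $\epsilon=1$ gives $a=1/4$ and $b=1/8$.

If $U$ and $U'$ are independent and uniform in $B(0,1/2)$, then $|e_1+U-U'|^2\to1+\frac14+\frac14>1$ in probability as $D\to\infty$. Since $n$ is fixed, with probability $1-2^{1-n}-o(1)$ both balls contain samples and no edge joins them. Every returned set is connected in $G$, so the cluster is then not recovered.
\end{proof}

\end{document}
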